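# Identifying Causal Effects with an Unobserved Exposure/Outcome Variable without Conditionally Independent Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the identification of a causal effect when the exposure or the outcome is an unobserved variable with $k$ categories. The standard criteria require three sets of observed variables that are conditionally independent given the unobserved one. First, we remove this requirement. All three pairs of sets may be directly associated, with unknown form and strength, provided that there is no three-factor interaction. Our criteria are explicit, cover discrete and continuous proxies, and have no exceptional parameter values. Next, we show that $2k+1$ categories per proxy suffice for almost all distributions, even when the observed exposure/outcome variable is dichotomous, whereas $2k-1$ categories then do not. The results apply to studies in which measurement errors are both dependent and differential.

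## 1 INTRODUCTION

Many exposures and outcomes of scientific interest, such as social position or relief from pain, are recorded only through proxy variables. The graphical criteria of Pearl (2000) can be used for them once the joint distribution of the unobserved and the observed variables has been recovered.

Kuroki and Cai (2008, Theorem 1) recovered this distribution by solving an eigenvalue problem. They assumed that two sets of proxies $S,T$ and a third set $W$ are mutually independent given the unobserved variable $U$ and covariates $Z$. The same structure underlies Kruskal (1977), Hu (2008) and Allman et al. (2009). The rank conditions were later weakened by Lovitz and Petrov (2023) and, using nonnegativity, by Wang and Yuan (2026). Building on Hu and Schennach (2008), Zhou and Tchetgen Tchetgen (2024) treated hidden exposures and Guo et al. (2026) treated hidden outcomes. All of these results retain at least three conditionally independent sets.

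However, this independence is often doubtful. In an unblinded trial of an analgesic, for example, two pain scores given by one patient share that patient's style of response, and knowledge of the treatment can shift both scores. No two of the three observed variables are then independent given the true pain.

Hagenaars (1988) proposed to describe such dependence by log-linear direct effects, and Oberski and Vermunt (2018) studied this model for binary indicators. Stanghellini and Vantaggi (2013) characterized local identification of graphical models with a binary hidden variable, which requires missing edges among the observed variables. Bowers and Culpepper (2022) and Lee and Gu (2026) allow dependence within conditionally independent blocks. We know of no published criterion for global identification when there are only three sets and every pair is directly associated.

The purpose of this paper is to provide such criteria. Theorem 1 contains the criterion of Kuroki and Cai as a special case and extends it to the model with all three direct associations. Its proof uses a theorem of Rosenlicht (1961) to find a region on which two competing models have the same association between $S$ and $T$. Theorem 2 determines, to within one, the number of proxy categories that a typical distribution needs when $W$ is dichotomous. A numerical example closes the paper.

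## 2 PRELIMINARIES

### 2.1 CAUSAL EFFECT

We write $f(y|\mathrm{set}(X=x))$ for the causal effect of an exposure $X$ on an outcome $Y$ in a causal diagram (Pearl, 2000). For instance, when $Z$ satisfies the back door criterion,

$$f(y|\mathrm{set}(X=x))=\sum_z f(y|x,z)f(z).\tag{1}$$

A quantity is *identifiable* under given assumptions if any two distributions that satisfy them and have the same observed margin give it the same value.

### 2.2 HOMOGENEOUS ASSOCIATION

Let $U$ take the values $u_1,\dots,u_k$, where $k\ge2$. Each of $S,T,W$ is a set of discrete and/or continuous variables, the continuous ones ranging over an open set.

**DEFINITION 1**
The variables $U,S,T,W$ have *homogeneous association* given $Z=z$ if

$$f(u_i,s,t,w|z)=\psi(s,t)\,\phi(s,w)\,\chi(t,w)\,A_i(s)B_i(t)C_i(w)\tag{2}$$

for some positive continuous functions, which are unknown and may depend on $z$. □

Conditional independence is the case $\psi=\phi=\chi=1$. Put $A(s)=(A_1(s),\dots,A_k(s))'$, and define $B(t)$ and $C(w)$ similarly. Up to a constant, $A_i(s)/A_k(s)$ is the conditional odds ratio between $U$ and $S$. Hence the following notions do not depend on the representation (2).

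**DEFINITION 2**
Values $s_1,\dots,s_m$ of $S$ are in *general position* if any $k$ of $A(s_1),\dots,A(s_m)$ are linearly independent. The set $S$ is *algebraically free* if no nonzero homogeneous polynomial vanishes at $A(s)$ for all $s$. The same terms are used for $T$, with $B$ in place of $A$. □

### 2.3 ALGEBRAIC TOOLS

Besides elementary algebraic geometry, we use three known results.

**(F1)** A subset of $\mathbb C^n$ defined by any family of polynomials of degree at most $d$ has at most $d^n$ irreducible components (Bézout's inequality; Heintz, 1983).

**(F2)** If $V$ and $V'$ are irreducible complex varieties, then every nowhere vanishing regular function on $V\times V'$ is the product of a function on $V$ and a function on $V'$ (Rosenlicht, 1961).

**(F3)** If $\Gamma\subset\mathbb R^m\times\mathbb R^n$ is semialgebraic, then so is its projection to $\mathbb R^m$. The projection either has Lebesgue measure zero, or contains a nonempty open set carrying an analytic map whose graph lies in $\Gamma$ (Bochnak et al., 1998).

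## 3 IDENTIFICATION OF CAUSAL EFFECTS

Let $U$ be whichever of $X$ and $Y$ is unobserved. Our main result is as follows.

**THEOREM 1**
Suppose that, for every $z$,

(i) $U,S,T,W$ have homogeneous association given $Z=z$;

(ii) $f(u_1|z)<\dots<f(u_k|z)$;

(iii) no two of $C_1,\dots,C_k$ are proportional, and a specified one of the following holds:

- (iii-a) $C_1,\dots,C_k$ are linearly independent, and each of $S$ and $T$ has $k\,16^{k-1}+1$ values in general position;
- (iii-b) $S$ and $T$ are algebraically free;
- (iii-c) $\psi=1$, and each of $S$ and $T$ has $k+1$ values in general position. Here $k$ values suffice for $S$ if $\phi=1$ is also assumed, and for $T$ if $\chi=1$ is also assumed.

Then $f(u,s,t,w,z)$, and in particular $f(u,w,z)$, is identifiable from the distribution of $(S,T,W,Z)$. □

Cases (iii-a) and (iii-b) leave $\psi,\phi,\chi$ unrestricted. Cases (iii-b) and (iii-c) allow a dichotomous $W$ for every $k$.

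The theorem of Kuroki and Cai corresponds to (iii-c) with $\psi=\phi=\chi=1$. Their nonsingular matrix $P$ yields $k$ values in general position, and their distinct eigenvalues make the $C_i$ pairwise nonproportional.

**PROOF OF THEOREM 1**
Fix $z$. Let $f$ and $\tilde f$ satisfy the assumptions and have the same observed margin. Put $R=\sum_iA_iB_iC_i$, and define $\tilde R$ similarly. The observed densities are continuous, so they agree everywhere. Thus

$$\tilde R(s,t,w)=\psi^*(s,t)\,\phi^*(s,w)\,\chi^*(t,w)\,R(s,t,w)\tag{3}$$

with positive factors. It suffices to prove that, after renumbering the classes of $\tilde f$,

$$\tilde A_i\tilde B_i\tilde C_i/\tilde R=A_iB_iC_i/R\qquad(i=1,\dots,k).\tag{4}$$

Indeed, these are the conditional probabilities of $u_i$ given $(s,t,w)$. The joint distributions then agree, and (ii) forces the renumbering to be the identity.

*Step 1. Suppose that $\psi^*$ is a function of $s$ times a function of $t$ on a rectangle $\mathcal S_0\times\mathcal T_0$, each side of which contains $k+1$ values in general position for $f$. Then (4) holds on this rectangle for all $w$.*

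On the rectangle, absorb $\psi^*$ into $\phi^*$ and $\chi^*$. Fix $w_0$, and multiply $\tilde A(s)$ and $\tilde B(t)$ by scalars so that $\phi^*=\chi^*=1$ at $w_0$.

Let $\mathcal A$ be the $k$ dimensional span of the $A_i$ on $\mathcal S_0$. For each $w$, the functions $R(\cdot,t,w)$ with $t\in\mathcal T_0$ span $\mathcal A$. By (3), $\phi^*(\cdot,w)\mathcal A$ lies in the span of the $\tilde A_i$. Taking $w=w_0$ shows that this span is $\mathcal A$. Hence there is a matrix $G_w$ with

$$G_wA(s)=\phi^*(s,w)A(s)\qquad(s\in\mathcal S_0).$$

A matrix with $k+1$ eigenvectors in general position is scalar, because the last vector is a combination of the others with no zero coefficient. So $\phi^*$ depends on $w$ only, and likewise $\chi^*$. Absorbing both into $\tilde C$ gives $\tilde R=R$.

The rest is the classical eigenvector argument, also used by Kuroki and Cai. Choose $s_1,\dots,s_k$ and $t_1,\dots,t_k$ in general position. Put $Q_w=(R(s_j,t_l,w))_{j,l}$ and $M=(A_i(s_j))_{j,i}$. Then

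$$Q_wQ_{w_0}^{-1}=M\,\mathrm{diag}\{C_i(w)/C_i(w_0)\}\,M^{-1}.$$

No two $C_i$ are proportional, so the common eigenvectors of these matrices are the multiples of the columns of $M$. The same factorization holds with a nonsingular $\tilde M$. After renumbering and rescaling the classes, we therefore have $\tilde M=M$.

Applying $M^{-1}$ to $(R(s_j,t,w))_j$ gives $\tilde B_i\tilde C_i=B_iC_i$. The independence of the $B_i$ then gives $\tilde A_i=A_i$ on $\mathcal S_0$, which proves Step 1.

Taking the whole domains as the rectangle proves case (iii-c). When $\phi=1$ is assumed, the normalized $\phi^*$ is already free of $s$, so the extra value of $S$ is not needed. The same applies to $\chi$ and $T$. We now treat (iii-a) and (iii-b).

*Step 2. Passage to irreducible varieties.*

Normalize $A_k=B_k=C_k=1$, and do the same for $\tilde f$. Let $\xi=(a,\tilde a)$ and $\eta=(b,\tilde b)$, where each of the four vectors lies in $\mathbb C^k$ and has last coordinate 1. Thus $\xi,\eta\in\mathbb C^{2k-2}$. Put

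$$R_w(\xi,\eta)=R_w(a,b)=\sum_iC_i(w)a_ib_i,\qquad \tilde R_w(\xi,\eta)=\sum_i\tilde C_i(w)\tilde a_i\tilde b_i .$$

We call $\xi_s=(A(s),\tilde A(s))$ and $\eta_t=(B(t),\tilde B(t))$ the *data points*. Fix data points $\xi_0,\eta_0$ and define

$$\alpha_w(\xi)=\frac{\tilde R_w(\xi,\eta_0)}{R_w(\xi,\eta_0)},\qquad \beta_w(\eta)=\frac{\tilde R_w(\xi_0,\eta)}{\alpha_w(\xi_0)R_w(\xi_0,\eta)}.$$

By (3), at data points,

$$\frac{\tilde R_w}{\alpha_w\beta_wR_w}=\frac{\psi^*(s,t)\psi^*(s_0,t_0)}{\psi^*(s,t_0)\psi^*(s_0,t)},\tag{5}$$

which does not depend on $w$.

Choose a finite set $\mathcal W_0$ of values of $W$ as follows. In case (iii-a), both $\{C(w)\}$ and $\{\tilde C(w)\}$, $w\in\mathcal W_0$, span $\mathbb R^k$. In case (iii-b), $\mathcal W_0$ consists of two values, written 1 and 2, with $C(1)$ and $C(2)$ nonproportional. By (5), the data points satisfy

$$\alpha_v\beta_vR_v\tilde R_w=\alpha_w\beta_wR_w\tilde R_v\qquad(v,w\in\mathcal W_0).\tag{6}$$

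With denominators cleared, these equations have degree at most 4 in $\xi$ and at most 4 in $\eta$.

The set of $\xi$ that solve them for every $\eta_t$ contains every $\xi_s$. By (F1) it has at most $16^{k-1}$ irreducible components. We can therefore choose a component $V_S$ for which $\mathcal S_0=\{s:\xi_s\in V_S\}$ has the following property:

- in case (iii-a), it contains $k+1$ values in general position;
- in case (iii-b), the points $A(s)$, $s\in\mathcal S_0$, are Zariski dense in $\mathbb C^{k-1}$, so that it again contains $k+1$ values in general position.

The set of $\eta$ that solve the equations for every $\xi\in V_S$ contains every $\eta_t$. Choose a component $V_T$ of it, and define $\mathcal T_0$, in the same way.

Delete from $V_S$ and $V_T$ the points at which a coordinate vanishes, or at which the numerator or denominator of some $\alpha_w$ or $\beta_w$, $w\in\mathcal W_0$, vanishes. By positivity no data point is deleted. The remaining varieties $V_S^\circ,V_T^\circ$ are irreducible, and (6) holds on their product.

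*Step 3a. In case (iii-a), $\psi^*$ factorizes on $\mathcal S_0\times\mathcal T_0$.*

By the choice of $\mathcal W_0$, the vectors $(\tilde R_w)_{w\in\mathcal W_0}$ and $(\alpha_w\beta_wR_w)_{w\in\mathcal W_0}$ are nonzero at every point of $V_S^\circ\times V_T^\circ$. By (6) they are proportional. Their ratio is therefore a nowhere vanishing regular function, and it factorizes by (F2). At data points this ratio is (5), which proves the claim.

*Step 3b. In case (iii-b), $\psi^*$ factorizes on $\mathcal S_0\times\mathcal T_0$.*

We first record a consequence of unique factorization. Let $a,a^*$ have nonzero coordinates, the last being 1, and let $\kappa\ne0$. Then

$$R_2(a,b)R_1(a^*,b)=\kappa R_1(a,b)R_2(a^*,b)\ \text{ for a Zariski dense set of }b\quad\Longrightarrow\quad a=a^*.\tag{7}$$

Indeed, the linear form $R_1(a,\cdot)$ divides the left side and is not proportional to $R_2(a,\cdot)$. It is therefore proportional to $R_1(a^*,\cdot)$.

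Fix $t_1\in\mathcal T_0$ and delete from $V_S^\circ$ the zeros of $\tilde R_1(\cdot,\eta_{t_1})$. For each $\xi\in V_S^\circ$, the ratio $\tilde R_2/\tilde R_1$ is now a rational function on $V_T$. If two points $\xi$ give the same function, then (6) and (7) show that they have the same $a$. This has two consequences.

- The vectors $\tilde C(1)$ and $\tilde C(2)$ are not proportional, since $a$ is not constant on $V_S^\circ$.
- The projection $\xi\mapsto\tilde a$ is injective on $V_S^\circ$. Since $\xi\mapsto a$ has dense image, $\dim V_S=k-1$.

Pass to smooth dense open subsets of $V_S^\circ$ and $V_T^\circ$, such that $\xi\mapsto a$ also has finite fibres. For each $\eta$, the forms $R_1,R_2$ are linearly independent in $a$. Their common zeros in the product therefore have codimension at least two. The same holds for $\tilde R_1,\tilde R_2$.

Along any prime divisor of the product, (6) gives

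$$\mathrm{ord}\,R_1-\mathrm{ord}\,R_2=\mathrm{ord}\,\tilde R_1-\mathrm{ord}\,\tilde R_2.$$

On each side the smaller of the two orders is zero. Hence $\mathrm{ord}\,R_1=\mathrm{ord}\,\tilde R_1$. By smoothness, $\rho=\tilde R_1/R_1$ is regular and nowhere zero, and (F2) gives

$$\rho(\xi,\eta)\rho(\xi^*,\eta^*)=\rho(\xi,\eta^*)\rho(\xi^*,\eta).$$

By density this identity extends to all points of $V_S$ and $V_T$ at which its denominators are nonzero. These include the data points, and (3) proves the claim.

*Step 4. Extension to all values.*

By Steps 1 and 3, equation (4) holds on $\mathcal S_0\times\mathcal T_0$ for all $w$. After moving constants among $\tilde A_i,\tilde B_i,\tilde C_i$, we have $\tilde A=A$ on $\mathcal S_0$, $\tilde B=B$ on $\mathcal T_0$, and $\tilde C=C$.

Let $s$ be arbitrary. Comparing (3) at $s$ with (3) at a point of $\mathcal S_0$ gives positive functions $D,E$ such that

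$$\sum_i\tilde A_i(s)B_i(t)C_i(w)=D(t)E(w)\sum_iA_i(s)B_i(t)C_i(w)\qquad(t\in\mathcal T_0).$$

In case (iii-a), either sum spans the space of the $B_i$ as $w$ varies. Multiplication by $D$ thus preserves this space, and $D$ is constant as in Step 1. Comparing coefficients of $B_i$ shows that $\tilde A(s)$ is proportional, hence equal, to $A(s)$.

In case (iii-b), eliminate $D$ between $w=1$ and $w=2$. Then (7) gives $\tilde A(s)=A(s)$.

By symmetry $\tilde B(t)=B(t)$ for every $t$, so (4) holds everywhere. Q.E.D.

Theorem 1 leads directly to the following corollary.

**COROLLARY 1**
Let one of $X,Y$ be $U$ and let the other belong to $Z\cup W$. Suppose that the causal diagram expresses $f(y|\mathrm{set}(X=x))$ in terms of $f(u,w,z)$, for example by the back door or front door criterion. Under conditions (i)–(iii), the causal effect is identifiable. □

As an illustration, take a diagram in which $Z$ satisfies the back door criterion, both $X$ and the unobserved $Y$ point to both proxies, and a bi-directed arrow joins $S$ and $T$. With $W=X$, condition (i) holds when

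$$f(s,t|y_i,x,z)\propto\psi(s,t)\phi(s,x)\chi(t,x)A_i(s)B_i(t).$$

The normalizing constant is absorbed into $C_i(x)$, so the target $f(y|x,z)$ is not modelled. Under (ii) and (iii), the causal effect is given by (1).

The conditions on $S$ and $T$ take a simple form for continuous proxies. Suppose that the $A_i$ are real analytic on a connected open set and linearly independent. The preimage of each hyperplane is then a null set, so arbitrarily many values in general position can be chosen one at a time. *For analytic $A$ and $B$, condition (iii-a) is therefore just the linear independence of each of the three families.*

Condition (iii-b) holds, for example, when $A_i(s)=e^{\nu_is}$ on an interval, the numbers $\nu_i-\nu_k$ $(i<k)$ are linearly independent over the rationals, and $B$ is of the same type.

The next result shows that the assumptions cannot be relaxed in two natural directions.

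**PROPOSITION 1**
(a) Let $k\ge3$. Identification can fail under (i) and (ii) even if $S$ and $T$ have infinitely many values in general position and any $k-1$ of the $C_i$ are linearly independent.

(b) Let all variables have finitely many categories. If (2) is enlarged by one unknown positive factor depending on three of $U,S,T,W$, then $f(u|z)$ is not identifiable at any distribution. □

**PROOF OF PROPOSITION 1**
(a) Let $s,t\in(0,1)$, $A_i(s)=s^{i-1}$ and $B_i(t)=t^{i-1}$. Take linearly independent polynomials $P_1,\dots,P_{k-1}$ of degree $k-2$ with positive coefficients. For $\varepsilon>0$, let $C_i(w)$ be the coefficient of $v^{i-1}$ in $(1+\varepsilon v)P_w(v)$. Up to scale, the only linear relation among the $C_i$ is $\sum_i(-1/\varepsilon)^{i-1}C_i=0$.

Take $\phi=\chi=1$ and $\psi\propto1/(1+\varepsilon st)$. The observed density is proportional to $P_w(st)$ for every $\varepsilon$, but the positive probability of the $k$th class tends to zero with $\varepsilon$. Choosing the $P_w$ so that the other class probabilities have distinct limits ensures (ii) for small $\varepsilon$, after renumbering.

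(b) If the new factor depends on $(S,T,W)$, keep the observed distribution and multiply the conditional odds of $u_1$ against every other class by $e^\varepsilon$. The new factor absorbs the normalization.

If it depends on $(U,S,T)$, write $f=\phi\chi M_i(s,t)C_i(w)$. Replace $C_1$ by $C_1+\varepsilon C_2$ and $M_2$ by $M_2-\varepsilon M_1$. The other two cases are symmetric.

For small $\varepsilon>0$, each change preserves positivity, (ii) and the observed distribution, and increases $f(u_1|z)$. Q.E.D.

## 4 BOUNDS ON THE NUMBER OF CATEGORIES

### 4.1 FORMULATION

Condition (iii-a) asks for many categories. In this section we show that few are needed if a null set of parameters is excluded. Fix $z$, and let $S,T,W$ have $n_S,n_T,n_W$ categories.

Let $\mathcal H$ be the space of sums of functions of two of $s,t,w$. Let $\Theta$ be the space of $\mathbb R^{k-1}$-valued sums of functions of one of $s,t,w$. Under (2), the log odds

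$$\theta_i=\log\{f(u_i|s,t,w)/f(u_k|s,t,w)\}\qquad(i<k)$$

form an element $\theta\in\Theta$ that does not involve $\psi,\phi,\chi$.

For $\sigma\in\mathbb R^{k-1}$, put $\sigma_k=0$, $\Psi(\sigma)=\log\sum_ie^{\sigma_i}$ and $q_i(\sigma)=e^{\sigma_i-\Psi(\sigma)}$. Write $q=(q_1,\dots,q_{k-1})=\nabla\Psi$. Since

$$\log f(s,t,w)=\log f(u_k,s,t,w)+\Psi(\theta)$$

and the first term on the right lies in $\mathcal H$, the observed distribution determines

$$\Phi(\theta)=\Psi(\theta)\bmod\mathcal H .$$

Conversely, if $\Phi(\tilde\theta)=\Phi(\theta)$, then $f(s,t,w)q_i(\tilde\theta)$ has the form (2) and the same observed margin.

We call $\theta$ *regular* if $d\Phi$ is injective there. This means that $g\in\Theta$ and $q(\theta)\cdot g\in\mathcal H$ imply $g=0$. To find a regular point we evaluate the Jacobian at a boundary point, a standard device (see, for example, Montúfar and Morton, 2017).

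**LEMMA 1**
If $n_S\ge2k+1$, $n_T\ge2k-1$ and $n_W\ge2$, then the regular points are open and dense in $\Theta$. The same holds with $S$ and $T$ exchanged. □

**PROOF OF LEMMA 1**
By analyticity, one regular point suffices. Duplicating a category preserves regularity, as is seen by applying the definition to both copies of the original table. We may therefore take $(n_S,n_T,n_W)=(2k+1,2k-1,2)$.

Write $a=A(s)$, $b=B(t)$, $C(1)=(1,\dots,1)'$ and $C(2)=d$, with $b_k=d_k=1$. Then $\Phi$ is the matrix $\log(R_2/R_1)$ modulo row and column effects, where $R_1=\sum a_ib_i$ and $R_2=\sum d_ia_ib_i$.

Take distinct positive $d_i$. With $e_i$ the unit vectors, take the $2k+1$ rows $a$ to be

$$e_1,\qquad e_k,\qquad e_i+\lambda e_k\ \ (i<k;\ \lambda=2,\tfrac12),\qquad(1,\dots,1)'.$$

Finitely many families of $2k-1$ linearly independent Laurent polynomials in $b$ occur below. Choose the $2k-1$ positive columns $b$ so that every family remains independent on them. This is possible because each evaluation determinant is a nonzero Laurent polynomial.

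Perturb $a$ by $\dot a$, $b_i$ by $\beta_i(t)b_i$ and $d_i$ by $\gamma_id_i$, with $\beta_k=\gamma_k=0$. We require $\dot a_1=0$ in the row $e_1$, and $\dot a_k=0$ in the other rows. The perturbation leaves $\Phi$ fixed to first order if and only if, for some $\rho_s$ and $\kappa_t$,

$$\sum_l(\dot a_l+a_l\beta_l)b_l(d_lR_1-R_2)+R_1\sum_l\gamma_ld_la_lb_l=(\rho_s+\kappa_t)R_1R_2.\tag{8}$$

We show that such perturbations form a space of dimension at most $k-1$. Since $R_1,R_2>0$, this bound persists at nearby strictly positive rows. There are $(k-1)(n_S+n_T+1)$ parameters, so $d\Phi$ then has rank at least $(k-1)(n_S+n_T)=\dim\Theta$.

For the rows $e_j$, $j=1,k$, equation (8) becomes

$$\sum_{l\ne j}\dot a_l(d_l/d_j-1)b_l/b_j+\gamma_j=\rho_s+\kappa_t.$$

Subtract these two equations. The $2k-1$ monomials $1$, $b_l/b_1$ $(l\ne1)$ and $b_l$ $(l\ne k)$ are independent. Hence $\dot a=0$ in both rows, and $\kappa_t$ is a constant, which we absorb into $\rho_s$.

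For the row $e_i+\lambda e_k$, equation (8) becomes

$$\begin{aligned}(d_i-1)\beta_i={}&\frac{\rho_s\lambda}{b_i}+\frac{d_i(\rho_s-\gamma_i)}{\lambda}b_i+\{\rho_s(1+d_i)-\gamma_id_i-(d_i-1)\dot a_i\}\\&-\sum_{l\ne i,k}\dot a_l\Big\{\frac{d_l-d_i}{\lambda}b_l+(d_l-1)\frac{b_l}{b_i}\Big\}.\end{aligned}\tag{9}$$

Compare the coefficients of these $2k-1$ monomials for $\lambda=2$ and $\lambda=1/2$. We find that $\dot a_l=0$ for $l\ne i,k$, that $r_i=\rho_s\lambda$ is the same in both rows, and that

$$\gamma_i=\tfrac52r_i,\qquad(d_i-1)\beta_i=r_i(1/b_i-d_ib_i)+c_i$$

for a constant $c_i$. It remains to show that the perturbation vanishes when $c_1=\dots=c_{k-1}=0$.

In that case the last row gives

$$\sum_{i<k}\Big\{\dot a_ib_i+r_i\frac{1-d_ib_i^2}{d_i-1}\Big\}(d_iR_1-R_2)+\frac52R_1\sum_{i<k}r_id_ib_i-\rho_sR_1R_2=0.$$

The left side combines $2k-1$ fixed polynomials with coefficients $\dot a_i,r_i,\rho_s$. To see that these polynomials are independent, suppose that the combination vanishes identically.

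- If $k\ge3$, the coefficient of $b_i^2b_l$ with $l\ne i,k$ gives $r_i=0$.
- If $k=2$, the constant and quadratic terms give $\rho_s=r_1$ and $\rho_s=3r_1/2$, so $r_1=0$.

The constant and linear terms then give $\rho_s=0$ and $\dot a_i=0$.

By the choice of the columns, all these coefficients vanish for our perturbation. Hence $\beta=\gamma=0$, and (9) gives $\dot a=0$ in the remaining rows. Q.E.D.

### 4.2 UPPER AND LOWER BOUNDS

We pass from local to global identification by deleting categories. Analogous principles are known for the rigidity of graphs (Tanigawa, 2015) and for secant varieties (Massarenti and Mella, 2024).

**THEOREM 2**
Assume conditions (i) and (ii) of Theorem 1.

(a) Let $n_S,n_T\ge2k+1$ and $n_W\ge2$. There is a null set $N\subset\Theta$ with the following property. If $\theta\notin N$, then, whatever $\psi,\phi,\chi$ are, no other distribution satisfying (i) and (ii) has the same observed margin.

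(b) Suppose that

$$(n_S-1)(n_T-1)(n_W-1)<(k-1)(n_S+n_T+n_W-2).$$

Then $f(u,w|z)$ is not identifiable at almost every distribution (2). This includes the case $n_W=2$ and $2\le n_S=n_T\le2k-1$. □

**PROOF OF THEOREM 2**
(a) Let $N$ be the set of $\theta$ for which some solution of $\Phi(\tilde\theta)=\Phi(\theta)$ is not a renumbering of the classes. This relation is semialgebraic in the exponentials of the parameters, because $\Phi$ is given by three-way cross-product ratios.

Suppose that $N$ is not null. By (F3), there is an analytic map $\tau$ on an open set $O$ such that $\Phi\circ\tau=\Phi$ and $\tilde\theta=\tau(\theta)$ is never a renumbering of $\theta$. At regular points $d\tau$ is invertible. By Lemma 1, we may thus shrink $O$ so that $\theta$ and $\tilde\theta$ are regular, and remain so when any one category of $S$ or $T$ is deleted. Differentiation gives

$$q(\tilde\theta)\cdot d\tau(g)-q(\theta)\cdot g\in\mathcal H\qquad(g\in\Theta).\tag{10}$$

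*Step 1. The form of $d\tau$.* Let $1_s$ be the indicator of $S=s$, and take $g=1_sv$ with $v\in\mathbb R^{k-1}$. By (10) and the regularity of $\tilde\theta$ with $s$ deleted, $d\tau(g)$ vanishes outside $S=s$. Hence $d\tau(1_sv)=1_sJ_sv$ for an invertible matrix $J_s$. Similarly, $d\tau(1_tv)=1_tL_tv$.

Both $\sum_s1_sJ_s^{-1}v$ and $\sum_t1_tL_t^{-1}v$ are mapped by $d\tau$ to the constant function $v$. They are therefore equal. So all $J_s$ and $L_t$ are one matrix $J=J(\theta)$.

*Step 2. A functional equation.* Fix $\theta\in O$ such that, for all $w\ne\bar w$, the $k$ numbers

$$d_i=\exp\{\theta_i(s,t,w)-\theta_i(s,t,\bar w)\}$$

are distinct, where $d_k=1$. Choose any $s\ne\bar s$, $t\ne\bar t$ and $w\ne\bar w$, and consider $\theta+1_sv+1_tv'$ for small $v,v'$.

The value of $\tau$ at the cell $(s,\bar t,w)$ has derivative $J$ in $v$ and zero in $v'$. Thus $J$ does not depend on $v'$. By symmetry it does not depend on $v$, and so

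$$\tau(\theta+1_sv+1_tv')=\tilde\theta+1_sJv+1_tJv'.$$

Take the three-way contrast of $\Phi\circ\tau=\Phi$ on $\{s,\bar s\}\times\{t,\bar t\}\times\{w,\bar w\}$, and differentiate once in $v$ and once in $v'$. It follows that

$$\Psi(\theta(s,t,w)+v)-\Psi(\theta(s,t,\bar w)+v)-\Psi(\tilde\theta(s,t,w)+Jv)+\Psi(\tilde\theta(s,t,\bar w)+Jv)$$

has zero Hessian near $v=0$. This function is analytic and bounded on $\mathbb R^{k-1}$, so it is constant. Exponentiating, we obtain constants $\tilde d_i$ with

$$\sum_{i=1}^kd_iq_i(\sigma)=\sum_{i=1}^k\tilde d_iq_i(J\sigma+\mu)\qquad\text{for all }\sigma,\tag{11}$$

where $\mu=\tilde\theta(s,t,\bar w)-J\theta(s,t,\bar w)$.

*Step 3. Solution of (11).* Let $K_i$ be the open cone on which $\sigma_i$ is the unique maximum of $\sigma_1,\dots,\sigma_k$, and let $\tilde K_j=J^{-1}K_j$. Each family has dense union. If $K_i$ meets $\tilde K_j$, then the limit of (11) along a common ray gives $d_i=\tilde d_j$.

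The $d_i$ are distinct, so each $\tilde K_j$ meets exactly one $K_i$. Every $K_i$ is met, so this correspondence is a bijection, and it is determined by $J$ alone. Renumber the classes of $\tilde\theta$ accordingly. Then $\tilde d_i=d_i$, and $K_i$ and $\tilde K_i$ have the same closure.

For $i\ne j$, choose $\sigma^0$ whose maximal coordinates are exactly $i$ and $j$. By the equality of closures, the same is true of $J\sigma^0$. Evaluate (11) at $\sigma+r\sigma^0$ and let $r\to\infty$. Both sides become weighted means of $d_i\ne d_j$, so the weights agree. That is, $q_i/q_j$ has the same value at $\sigma$ and at $J\sigma+\mu$.

Taking $\sigma=\theta(s,t,\bar w)$ gives $\tilde\theta=\theta$ at this cell. The cell was arbitrary and the renumbering depends only on $J$. This contradicts the choice of $\tau$. Hence $N$ is null, and (ii) fixes the numbering.

(b) The inequality says that the target space of $\Phi$ has smaller dimension than $\Theta$. By the constant rank theorem, almost every $\theta$ lies on a curve $\theta^\varepsilon$, with velocity $g\ne0$, along which $\Phi$ is constant. The distributions $f(s,t,w)q_i(\theta^\varepsilon)$ have the same observed margin and satisfy (i) and (ii) for small $\varepsilon$.

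With $g_k=0$, the derivative of $f(u_i,w)$ along the curve is

$$\sum_{s,t}f(u_i,s,t,w)\{g_i-q(\theta)\cdot g\}(s,t,w).$$

Since $g\ne0$, the term in braces is nonzero for some $i$ and some cell. The factor $\psi(s,t)$ can weight the summands arbitrarily without changing $\theta$. For this $(i,w)$, the derivative is therefore a nonzero analytic function of $\psi,\phi,\chi$, and it is nonzero almost everywhere. Fubini's theorem completes the proof. Q.E.D.

## 5 EXAMPLE

We illustrate case (iii-c) with hypothetical data from an unblinded randomized trial with equal allocation. Here $X$ is the treatment, $Y$ is an unobserved dichotomous response with $f(y_1)<f(y_2)$, and $S,T$ are three-level scores that the treatment may affect directly. Table 1 gives $P_0=75f(s,t|x_0)$ and $P_1=1728f(s,t|x_1)$.

Table 1. Hypothetical Frequencies in the Two Arms

| | | $t_1$ | $t_2$ | $t_3$ |
|---|---|---|---|---|
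| $x_0$ | $s_1$ | 11 | 5 | 9 |
| | $s_2$ | 5 | 3 | 7 |
| | $s_3$ | 9 | 7 | 19 |
| $x_1$ | $s_1$ | 452 | 118 | 246 |
| | $s_2$ | 118 | 41 | 105 |
| | $s_3$ | 246 | 105 | 297 |

First, suppose that the direct effects are ignored and the procedure of Kuroki and Cai is applied with $s_1$ and $t_1$. Its eigenvalues, 0.679 and 0.339, are admissible. It reports $f(y_1|\mathrm{set}(X=x_1))=0.643$ and $f(y_1|\mathrm{set}(X=x_0))=0.304$.

Second, we follow Step 1 of the proof of Theorem 1. The null vectors of $P_0$ and $P_1$ are $(1,-4,1)'$ and $(1,-8,2)'$. Up to a scalar, their ratio gives the direct effect $D=\mathrm{diag}(2,1,1)$ on each score. The leading $2\times2$ block of $D^{-1}P_1D^{-1}-\lambda P_0$ has determinant $8(\lambda-9)(\lambda-16)$. With $a_1=(3,1,1)'$ and $a_2=(1,1,3)'$, we obtain

$$P_0=a_1a_1'+2a_2a_2',\qquad P_1=D(9a_1a_1'+32a_2a_2')D.$$

Therefore $f(y_1|\mathrm{set}(X=x_0))=25/75=1/3$ and $f(y_1|\mathrm{set}(X=x_1))=576/1728=1/3$. The treatment has no effect on the response. The apparent difference of 0.339 comes entirely from its effect on the scores.

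## 6 DISCUSSION

This paper showed that conditional independence can be replaced by homogeneous association in the identification of causal effects with an unobserved exposure/outcome variable. Theorem 1 gives explicit criteria with no exceptional set, and Theorem 2 treats small tables outside a null set.

Homogeneous association is still an assumption. It does not follow from the causal diagram, and Proposition 1 shows that no single three-factor term can be added to it. We do not know whether the number $k\,16^{k-1}+1$ can be replaced by a polynomial in $k$, or whether $2k$ categories suffice in Theorem 2. Estimation when all three direct associations are present also remains to be studied.
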